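# THE OPTIMAL INNER HORIZON OF BAYESIAN BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian bilevel optimization (BBO) tunes hyperparameters by $T$ rounds of Bayesian optimization and trains each candidate by $N$ steps of stochastic gradient descent (SGD). Training leaves a bias of order $N^{-1/2}$ in every evaluation. Existing guarantees magnify this bias polynomially for the upper confidence bound (UCB) and exponentially for expected improvement (EI), and therefore call for $N\asymp T$. We prove that both rules, run with one Gaussian process and no bias correction, have regret $\widetilde O(T^{(\nu+d)/(2\nu+d)}+TN^{-1/2})$ for the Matérn-$\nu$ kernel in any dimension $d$. This holds for every objective with an interior optimum when $\nu<2$, and for every objective with quadratic growth when $\nu\ge2$. The least inner horizon that preserves the first term is thus $\widetilde\Theta(T^{2\nu/(2\nu+d)})$. For $\nu<2$ and a suitable noise parameter, EI reaches accuracy $\epsilon$ in $\widetilde O(\epsilon^{-2-d/\nu})$ SGD steps in total, which is minimax optimal. The proof shows that the algorithm's own queries shield the optimum from errors made elsewhere.

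## 1 INTRODUCTION

Hyperparameter tuning is expensive because every trial is a training run. The usual procedure lets Bayesian optimization propose a configuration, trains it by SGD, and reports the validation loss to a Gaussian process (GP) (Snoek et al., 2012). A user must decide how to divide the budget between the number of trials $T$ and their length $N$, the inner horizon.

Fu et al. (2024) named this procedure Bayesian bilevel optimization and asked for the optimal inner horizon. They observed that the evaluation error contains the excess risk of SGD, so it is not a martingale difference and does not average out. Their confidence intervals have width $\beta_T\approx\sqrt{1+T/N}$ posterior standard deviations. Their regret bound carries a factor $\beta_T$ for UCB and a factor of at least $e^{\beta_T^2/2}$ for EI. They concluded that $N\asymp T$ is the right balance and that EI is less tolerant of short training than UCB.

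Both conclusions come from allowing all $T$ errors to act together on the prediction at the optimum. For general kernels such amplification is unavoidable (Lattimore et al., 2020). For Matérn kernels it has been removed by splitting the domain and fitting separate models (Maran & Szepesvári, 2026). This leaves open what happens to the algorithms that BBO actually runs.

We show that these algorithms localize errors without being designed to. Before they resolve a small neighborhood of the optimum, they have sampled every larger shell around it, and each shell damps the influence of the data outside. The contributions are as follows.

1. We prove that EI and UCB pay only $\widetilde O(bT)$ for arbitrary evaluation errors of size $b$, under the conditions in the abstract. Neither rule uses the value of $b$, and EI is run without variance inflation.
2. We determine the optimal inner horizon up to logarithms. For $\nu<2$ we also show that EI attains the minimax total training cost, which is the square root of the cost of the rule $N\asymp T$.
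3. For every normalized kernel, we prove that EI satisfies, up to logarithms, the bound that Fu et al. obtained for UCB. A polylogarithmic horizon then suffices for sublinear regret with all Matérn and squared exponential kernels.

## 2 RELATED WORK

**Bayesian optimization.** Let $\gamma_T$ be the maximum information gain. Under martingale noise, the standard bound for UCB is $\widetilde O(\gamma_T\sqrt T)$ (Srinivas et al., 2010; Chowdhury & Gopalan, 2017), improved for Matérn kernels by Whitehouse et al. (2023). The Matérn lower bound is $T^{(\nu+d)/(2\nu+d)}$ (Scarlett et al., 2017). Vakili et al. (2021b) asked whether tighter confidence intervals can close the gap. Hu & Simchi-Levi (2026) rule this out for general kernels, and Xu (2026) records the optimality of UCB for Matérn kernels as open. For EI, Bull (2011) and Wang et al. (2026) treat exact evaluations. Tran-The et al. (2022) obtain $\widetilde O(\gamma_T\sqrt T)$ under noise by inflating the posterior variance.

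**Bilevel optimization and biased evaluations.** Bogunovic & Krause (2021) and Fu et al. (2024) pay $bT\sqrt{\gamma_T}$ for errors of size $b$. Baumann et al. (2026) enlarge the UCB bonus using computable error bounds for the inner solver. The closest result is that of Maran & Szepesvári (2026), who obtain $\widetilde O(\sqrt{T\gamma_T}+bT)$ with the domain-splitting method of Janz et al. (2020) and a bonus that depends on $b$. Liu (2027) handles inexact evaluations at $\nu=d$ by local polynomial interpolation. We know of no bound without amplification for EI or for UCB with a single GP.

**Remark.** Several ingredients below are borrowed. The screening effect is classical in kriging (M. L. Stein, 2002). Iterated cutoff estimates prove it for regular designs (Hangelbroek et al., 2010; Målqvist & Peterseim, 2014; Schäfer et al., 2021), and tail terms are standard for nonlocal operators (Di Castro et al., 2016). Comparing EI at the query with EI near the optimum goes back to Bull (2011). Foster & Rakhlin (2020) control misspecification through prediction errors at played actions. Our information bounds follow Janz et al. (2020) and Vakili et al. (2021a), and Theorem 4(b) uses Iwazaki's (2025) idea that concentrated queries carry little information. The new work is to prove screening along an adaptive trajectory, to show that EI and UCB create the design it requires, and to control them after their confidence intervals fail.

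## 3 PRELIMINARIES

Let $\Lambda\subset[0,1]^d$ be compact, let $L(\lambda,\theta)=\mathbb E_z\ell(\lambda,\theta,z)$, and let $\theta^*_\lambda$ minimize $L(\lambda,\cdot)$ over $\Theta$. We change sign so that the outer level maximizes:
$$f(\lambda)=-L(\lambda,\theta_\lambda^*),\qquad f^*=f(\lambda^*)=\max_\Lambda f,\qquad g=f^*-f .$$
Round $t$ selects $\lambda_t$, trains a model $\theta_t$, and observes its negative validation loss $y_t=f(\lambda_t)+\varepsilon_t$.

**Regret.** We charge every trained model:
$$R_T=\sum_{t\le T}\big[L(\lambda_t,\theta_t)-L(\lambda^*,\theta^*_{\lambda^*})\big].$$
This is $\sum_t g(\lambda_t)$ plus the inner excess risks. Fu et al. use this definition for UCB. For EI they charge the incumbent instead.

### 3.1 Inner Level of BBO: Model Training by SGD

The set $\Theta$ is closed and convex with diameter at most $D_\Theta$. The loss takes values in $[0,M]$ and is convex and $K$-Lipschitz in $\theta$. Each round runs averaged projected SGD on $N$ fresh samples and validates on $N$ more (Appendix A).

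### 3.2 Outer Level of BBO: Hyperparameter Tuning by BO

#### 3.2.1 Regularity Assumptions

The kernel $k$ is continuous with $k(\lambda,\lambda)=1$, and $\|f\|\le B$ in its reproducing kernel Hilbert space. For the Matérn-$\nu$ kernel we extend $f$ to $\mathbb R^d$ with the same norm. The space is then $H^s(\mathbb R^d)$, with $s=\nu+d/2$ and
$$\langle u,v\rangle=c_k\int(a^2+|\omega|^2)^s\,\mathcal Fu(\omega)\,\overline{\mathcal Fv(\omega)}\,d\omega .\tag{3.1}$$
Here $\mathcal F$ is the Fourier transform and $a,c_k>0$. We put $\alpha=d/(2\nu+d)$ and write $\mathbb B_r$ for the closed ball of radius $r$ around $\lambda^*$.

**Definition 1.** The maximizer is *flat* if $\mathbb B_{r_*}\subset\Lambda$ and $g(\lambda)\le B_*|\lambda-\lambda^*|^\nu$ on $\mathbb B_{r_*}$. It is *steep* if $g(\lambda)\ge|\lambda-\lambda^*|^\nu/B_*$ on $\Lambda$.

For $\nu<2$, every interior maximizer is flat with $B_*=O(B)$; see (E.1). For $\nu\ge2$, a unique maximizer with quadratic growth is steep.

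The errors have the form $\varepsilon_t=b_t+\zeta_t$. The $b_t$ are arbitrary subject to $|b_t|\le b$. The $\zeta_t$ are adapted and conditionally $R$-sub-Gaussian for a filtration in which the queries are predictable. The setting of Fu et al. is $R=0$, and in that case our outer-level results are deterministic.

Unless stated otherwise, constants $c,C>0$ depend only on $d,\nu,a,B,B_*,r_*$.

#### 3.2.2 Gaussian Process Regression

Let $\mu_t$, $k_t$ and $\sigma_t^2(\lambda)=k_t(\lambda,\lambda)$ be the posterior mean, covariance and variance after $t$ rounds, for the prior $GP(0,k)$ and noise parameter $\sigma^2$. Write
$$u_t=\mu_t-f,\qquad \hat u_t=u_{t-1}(\lambda_t),\qquad \hat\sigma_t=\sigma_{t-1}(\lambda_t).$$
The information gain $\gamma_t$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices of $t$ points. For $\delta\in(0,1)$, let $\mathcal L=\log(2+T+1/\sigma+1/\delta)$. The notation $\widetilde O$ hides powers of $\mathcal L$.

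#### 3.2.3 Acquisition Function

**Upper Confidence Bound.** The query maximizes $\mu_{t-1}+\beta\sigma_{t-1}$ over $\Lambda$, with $\beta\ge1$ fixed during the run.

**Expected Improvement.** Let $Z$ be standard normal and $\tau(x)=\mathbb E(x+Z)_+$. The query maximizes
$$EI_t(\lambda)=\mathbb E\big(\mu_{t-1}(\lambda)+\sigma_{t-1}(\lambda)Z-\xi_t\big)_+ .$$
The incumbent is $\xi_t=\max_{l<t}\mu_{t-1}(\lambda_l)$, with $\xi_1=0$. Any larger value up to $\max_\Lambda\mu_{t-1}$ is also allowed. EI has no exploration coefficient. In bounds for EI, the symbol $\beta$ means $\sqrt{\mathcal L}$.

## 4 MAIN RESULTS

### 4.1 Inner Level of BBO: Excess Risk Bound

The inner level enters only through the following standard estimate.

**Theorem 1.** *With probability at least $1-\delta$, in every round $t\le T$, both the excess risk of $\theta_t$ and $|\varepsilon_t|$ are at most*
$$b_N=(4D_\Theta K+M)\sqrt{\log(4T/\delta)/N}.$$

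**Remark 1.** If the same data are reused, $\lambda_t$ depends on them, and a bound for fixed $\lambda$ no longer applies directly. For Matérn kernels, $f$ is Hölder continuous, so one can train at the nearest point of a fixed net of size $\mathrm{poly}(N)$. A union bound over the net gives the same rate, and the rounding error becomes part of $b_t$.

### 4.2 Outer Level of BBO: Regret Bound

Fu et al. bound $|u_t|$ by $(B^2+tb^2/\sigma^2)^{1/2}\sigma_t$. We replace the total count $t$ by a count that discounts queries far from $\lambda^*$.

**Definition 2.** Fix $\kappa,h_0\in(0,1]$ and put $h_q=2^{-q}h_0$. Level $q\ge1$ is *resolved* at time $t$ if
$$\sigma_t(\lambda)\le\kappa\max(h_q,|\lambda-\lambda^*|)^\nu\quad\text{on }\mathbb B_{r_*}.$$
Let $t_q$ be the first such time, and let $t_0=0$. The weight of level $q$ is $w_q(\lambda)=\min(1,h_q/|\lambda-\lambda^*|)^{3d/2}$.

A resolved level stays resolved, and $t_q\le t_{q+1}$.

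**Lemma 2.** *Let $k$ be Matérn and $\mathbb B_{r_*}\subset\Lambda$. There are constants $\kappa,h_0$ such that, for any query rule, the following holds with probability at least $1-\delta$ for all $q$ and all $t_q\le t<T$. With $w=w_q$, put*
$$W_t=\sum_{l\le t}w(\lambda_l),\quad G_t=\sum_{l\le t}w(\lambda_l)\min\Big(1,\frac{\hat\sigma_l^2}{\sigma^2}\Big),\quad E_t^2=1+\frac{b^2W_t+R^2(G_t+\mathcal L)}{\sigma^2}.$$
*Then*
$$\sup_{\lambda\in\Lambda}\frac{w(\lambda)u_t(\lambda)^2}{\sigma_t^2(\lambda)}+\sum_{l\le t}\frac{w(\lambda_l)u_t(\lambda_l)^2}{\sigma^2}+\sum_{t_q<l\le t+1}\frac{w(\lambda_l)\hat u_l^2}{\sigma^2+\hat\sigma_l^2}\le CE_t^2 .$$

#### 4.2.1 Regret Bound for BBO with Matérn Kernels

The next theorem is the main result.

**Theorem 3.** *Let $k$ be Matérn and let $\lambda^*$ be flat. Let $b\le\sigma$ and $\varrho=(b+R)\sqrt{\mathcal L}/\sigma$. Run EI with $\varrho\le c$, or UCB with $\beta\ge C(1+\varrho)$. With probability at least $1-\delta$, there is a set $\mathcal X$ of at most $C\sigma^{-d/\nu}$ rounds such that*
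$$\sum_{t\le T,\ t\notin\mathcal X}g(\lambda_t)\le C\beta T\Big(\frac{\sigma^2}{T}\Big)^{\frac{\nu}{2\nu+d}}+CbT(\beta+\log T).$$

For fixed $\sigma$, the rounds in $\mathcal X$ add only a constant, since $g\le2B$.

*Proof Sketch of Theorem 3.* Suppose level $q$ is resolved and level $q+1$ is not. Then some point close to $\lambda^*$ is still uncertain, and Lemma 2 shows that its value is not badly underestimated. Every query must outscore this point, which limits the weighted number of queries before level $q+1$ is resolved. That limit keeps $E_t$ bounded and closes an induction over scales. The induction stops when the resolution reaches $b$. From then on the confidence intervals may be invalid. We show instead that the maximum of the posterior mean loses only about $b$ each time the weighted count doubles.

**Comparison with previous works.** Fix $\sigma$ and take $b^2\approx\gamma_T/T$. The EI bound of Fu et al. is then exponential in $\gamma_T$. Their UCB bound, like that of Bogunovic & Krause (2021), is $\gamma_T\sqrt T$, which is vacuous for $d\ge2\nu$. Theorem 3 gives $\widetilde O(\sqrt{T\gamma_T})$ for both rules. Maran & Szepesvári (2026) reach this rate without a condition on the maximizer, but with a different algorithm that uses $b$.

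The theorem also applies to purely stochastic noise. With $b=0$, $R=1$ and $\sigma^2$ a large multiple of $\log(T/\delta)$, EI attains the exponent in the lower bound of Scarlett et al. (2017). So does UCB with $\sigma=1$ and $\beta\asymp\sqrt{\mathcal L}$.

#### 4.2.2 Regret Bound for BBO with General Kernels

**Theorem 4.** *Let $R=0$ and $0<b\le\sigma$, and allow constants to depend on $\sigma$. Run EI, or UCB with $\beta\ge C$.*

*(a) For any kernel as in Section 3.2.1,*
$$\sum_{t\le T}g(\lambda_t)\le C\beta\sqrt{T\gamma_T}+CbT\big(\log T+\beta\sqrt{\gamma_T}\big).$$
*If $\gamma_t\le C_0t^{\alpha'}$ for all $t$, with $0<\alpha'<1$, the last factor $\sqrt{\gamma_T}$ can be replaced by $b^{-\alpha'}$, with constants depending also on $C_0,\alpha'$.*

*(b) If $k$ is Matérn and $\lambda^*$ is steep, then $\sum_{t\le T}g(\lambda_t)\le C(\beta\mathcal L)^C(\sqrt T+bT)$.*

**Comparison with previous works.** Up to logarithms, the first bound is the UCB guarantee of Fu et al., now valid for EI. The exponential gap between their two theorems therefore comes from the analysis. The second statement in (a) gives sublinear regret once $N$ is a sufficiently large power of $\mathcal L$.

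#### 4.2.3 The Optimal Inner Horizon

**Theorem 5.** *Let $k$ be Matérn. Run BBO with EI, or with UCB and a sufficiently large constant $\beta$. Constants may also depend on $D_\Theta,K,M$.*

*(a) Fix $\sigma$. If $\lambda^*$ is flat or steep, then with probability at least $1-\delta$,*
$$R_T=\widetilde O\big(T^{\frac{\nu+d}{2\nu+d}}+TN^{-1/2}\big).$$
*Conversely, for every $N$, some instance with a flat maximizer has $\mathbb ER_T\ge T/(16\sqrt N)$ under every outer rule.*

*(b) Let $\lambda^*$ be flat and let $\epsilon$ be small. Take $\sigma=\epsilon$, $T=\lceil C\epsilon^{-d/\nu}\rceil$ and $N=\lceil C\epsilon^{-2}\mathcal L^2\rceil$. With probability at least $1-\delta$, the model with the best validation loss has risk within $C\epsilon\sqrt{\mathcal L}$ of the optimum. Conversely, any method that finds an $\epsilon$-optimal $\lambda$ with probability $2/3$ on all such instances needs $c\epsilon^{-2-d/\nu}$ evaluations of $\ell$ or $\nabla_\theta\ell$.*

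*The converses take $\Lambda=[0,1]^d$ and $r_*=1/4$, with the other class bounds sufficiently large constants.*

**Practical insights: Inner Horizon as $T/\gamma_T$.** With $\sigma$ fixed, the least horizon that retains the rate $\sqrt{T\gamma_T}$ is $T^{2\nu/(2\nu+d)}\approx T/\gamma_T$, up to logarithms. For Matérn-3/2 and six hyperparameters, this is $T^{1/3}$.

If total computation is the concern, $\sigma^2$ should be about $1/N$, and the balance becomes $N\approx T^{2\nu/d}$. The guarantee for $N\asymp T$ needs $\epsilon^{-4-2d/\nu}$ steps, the square of the cost in (b). The lower bound in (b) allows warm starts, early stopping and data reuse.

## 5 CONCLUSION

EI and UCB tolerate training error with only logarithmic amplification at flat and steep maximizers, and this determines the optimal inner horizon. We have not settled maximizers that are neither flat nor steep, which can occur on the boundary or when $\nu\ge2$. For those, only Theorem 4(a) applies. The constants are not optimized, and for EI they depend exponentially on the squared norm bound.

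## A BAYESIAN BILEVEL OPTIMIZATION ALGORITHM

For $t=1,\dots,T$:

1. Choose $\lambda_t$ by maximizing EI or UCB.
2. From a fixed $\theta^1\in\Theta$, run $\theta^{j+1}=\Pi_\Theta\big(\theta^j-\eta\nabla_\theta\ell(\lambda_t,\theta^j,z_j)\big)$ with $\eta=D_\Theta/(K\sqrt N)$.
3. Set $\theta_t=N^{-1}\sum_{j\le N}\theta^j$, observe its negative validation loss $y_t$, and update the GP.

## B PROOF OF THEOREM 1

Condition on the earlier rounds. The regret bound for online gradient descent (Zinkevich, 2003) gives
$$\sum_{j\le N}\langle\nabla_\theta\ell(\lambda_t,\theta^j,z_j),\theta^j-\theta^*_{\lambda_t}\rangle\le D_\Theta K\sqrt N .$$
Replacing each gradient by its conditional mean adds a martingale with increments at most $2D_\Theta K$. By Azuma's inequality and convexity, the excess risk is at most $D_\Theta K(1+2\sqrt{2\log(2T/\delta)})/\sqrt N$, except with probability $\delta/(2T)$. By Hoeffding's inequality, the validation loss is within $M\sqrt{\log(4T/\delta)/(2N)}$ of the risk, with the same failure probability. A union bound finishes the proof. □

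## C AUXILIARY LEMMAS FOR GENERAL KERNELS

The posterior covariance $k_t$ is the reproducing kernel of
$$\langle u,v\rangle_t=\langle u,v\rangle+\sigma^{-2}\sum_{l\le t}u(\lambda_l)v(\lambda_l).$$
We use three standard facts:
$$|v(x)|\le\sigma_t(x)\|v\|_t,\qquad \sigma_t^2(x)\ge\frac1{1+t/\sigma^2},\qquad \sigma_{t-1}^2(x)-\sigma_t^2(x)=\frac{k_{t-1}(x,\lambda_t)^2}{\sigma^2+\hat\sigma_t^2}.\tag{C.1}$$
The second follows from the first with $v=k(\cdot,x)$.

The posterior mean for a data sequence $e$ is $F_te=\sigma^{-2}\sum_{l\le t}e_lk_t(\cdot,\lambda_l)$. With $p_l=(F_{l-1}e)(\lambda_l)$, the ridge regression identity (Zhdanov & Kalnishkan, 2013) reads
$$\sum_{l\le t}\frac{(e_l-p_l)^2}{\sigma^2+\hat\sigma_l^2}=\min_v\Big\{\|v\|^2+\sum_{l\le t}\frac{(e_l-v(\lambda_l))^2}{\sigma^2}\Big\}=\sum_{l\le t}\frac{e_l^2}{\sigma^2}-\|F_te\|_t^2 .\tag{C.2}$$

For a sequence of functions $v=(v_t)$, define the seminorm
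$$\mathcal N_t(v)^2=\max_{l\le t}\|v_l\|_l^2+\sum_{l\le t+1}\frac{v_{l-1}(\lambda_l)^2}{\sigma^2+\hat\sigma_l^2}.$$
Let $u^\circ_t$ be the fit of the exact values $f(\lambda_l)$, minus $f$. For a Borel set $U\subset\Lambda$, let $u_t^U$ be the fit of $\varepsilon_l\mathbf 1[\lambda_l\in U]$. Then $u=u^\circ+\sum_Uu^U$ for any finite partition of $\Lambda$.

The next lemma is a variant of the self-normalized bound of Abbasi-Yadkori et al. (2011).

**Lemma 6.** *We have $\mathcal N_t(u^\circ)^2\le2B^2$. For fixed $U$, with probability at least $1-\delta'$, for all $t<T$,*
$$\mathcal N_t(u^U)^2\le\frac C{\sigma^2}\Big[\sum_{l\le t,\ \lambda_l\in U}\Big(b^2+R^2\min\big(1,\hat\sigma_l^2/\sigma^2\big)\Big)+R^2\log\frac2{\delta'}\Big].$$

*Proof.* Since $\langle u_t^\circ,v\rangle_t=-\langle f,v\rangle$, we have $\|u_t^\circ\|_t\le B$. Taking $v=f$ in (C.2) bounds the sum in $\mathcal N_t(u^\circ)^2$ by $B^2$.

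For $u^U$, treat bias and noise separately. By (C.1), the term $l=t+1$ of $\mathcal N_t(v)^2$ is at most $\|v_t\|_t^2$. The bias part then follows directly from (C.2).

For the noise part, let $R>0$ and $e_l=\zeta_l\mathbf 1[\lambda_l\in U]$. Put $d_l=\sigma^2+\hat\sigma_l^2$ and $a_l=\mathbf 1[\lambda_l\in U]\hat\sigma_l^2/d_l$. Rearranging (C.2) gives
$$\|F_te\|_t^2+\sum_{l\le t}\frac{p_l^2}{2d_l}=\sum_{l\le t}\frac{a_le_l^2}{\sigma^2}+\sum_{l\le t}\frac{2e_lp_l-p_l^2/2}{d_l}.$$
The quantities $a_l,p_l,d_l$ are predictable. Conditionally on the past, sub-Gaussianity gives
$$\mathbb E\,e^{a_le_l^2/(4R^2)}\le(1-a_l/2)^{-1/2}\le e^{a_l/2},\qquad \mathbb E\exp\Big(\frac{\sigma^2}{4R^2}\cdot\frac{2e_lp_l-p_l^2/2}{d_l}\Big)\le1 .$$
Ville's inequality for the two resulting supermartingales bounds the right side of the identity by $R^2\sigma^{-2}(2\sum_la_l+8\log(2/\delta'))$, for all $t$. □

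Define the *deficit* $D_t=(f^*-\max_\Lambda\mu_t)_+$.

**Lemma 7.** *For both rules,*
$$g(\lambda_t)\le\underbrace{D_{t-1}}_{\text{Term 1}}+\underbrace{C\beta\hat\sigma_t}_{\text{Term 2}}+\underbrace{\hat u_t}_{\text{Term 3}}.$$

*Proof.* Let $x$ maximize $\mu_{t-1}$. It suffices to show that $\mu_{t-1}(x)-\mu_{t-1}(\lambda_t)\le C\beta\hat\sigma_t$. For UCB this is immediate.

For EI, put $I_t=\mu_{t-1}(\lambda_t)-\xi_t$. Then
$$\mu_{t-1}(x)-\xi_t\le EI_t(x)\le EI_t(\lambda_t)\le(I_t)_++\hat\sigma_t ,$$
which settles the case $I_t\ge0$. Suppose $I_t<0$, and let $\phi$ be the normal density. Since $\mu_{t-1}(x)\ge\xi_t$,
$$\phi(0)\sigma_{t-1}(x)\le EI_t(x)\le EI_t(\lambda_t)\le\hat\sigma_t\phi(I_t/\hat\sigma_t).$$
By (C.1) and $\hat\sigma_t\le1$, this gives $I_t^2\le\hat\sigma_t^2\log(1+T/\sigma^2)$. The difference of the means is at most $\hat\sigma_t+|I_t|$. □

The next lemma limits how long either rule can pass over an uncertain, nearly optimal point.

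**Lemma 8.** *Let $A,C_1\ge1$, $\Delta>0$ and $v=\max(\sigma,\Delta)$. Let $S$ be a set of rounds and let $w_l\in(0,1]$. Suppose each $t\in S$ has a witness $z\in\Lambda$ with*
$$\Delta\le\sigma_{t-1}(z)\le C_1\Delta,\qquad \mu_{t-1}(z)\ge f^*-A\sigma_{t-1}(z).$$
*Suppose also that*
$$\sum_{t\in S}\frac{w_t\hat u_t^2}{\sigma^2+\hat\sigma_t^2}\le E^2,\qquad \max_{t\in S}\sum_{l<t}\frac{w_lu_{t-1}(\lambda_l)^2}{\sigma^2}\le E^2 .$$
*Then*
$$\frac{\Delta^2}{v^2}\sum_{t\in S}w_t\le C'\Big(1+\frac{E^2}{A^2}+\sum_{t\in S}w_t\min(1,\hat\sigma_t^2/v^2)\Big).$$
*For UCB with $\beta\ge2A$, one can take $C'=16$. For EI, $C'$ depends only on $A$ and $C_1$.*

*Proof.* For UCB, comparison with $z$ gives $\hat u_t+\beta\hat\sigma_t\ge\beta\Delta/2$. If $\hat\sigma_t\ge\Delta/4$, then $\Delta^2/v^2\le16\min(1,\hat\sigma_t^2/v^2)$. Otherwise $\hat u_t\ge A\Delta/2$ and $\sigma^2+\hat\sigma_t^2\le2v^2$, so $\Delta^2/v^2\le8A^{-2}\hat u_t^2/(\sigma^2+\hat\sigma_t^2)$. Summing with the weights proves the claim.

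For EI, choose $0<c_1\le1/(A+5)$ with $c_1\tau(3)<\tau(-A-2)$. Rounds with $\hat\sigma_t\ge c_1\Delta$ or $\hat u_t\ge c_1\Delta$ are counted as above. Let $S'$ be the set of remaining rounds.

We first show that $I_t\ge3c_1\Delta$ on $S'$. Suppose not, and put $\varsigma=\sigma_{t-1}(z)$ and $y=3c_1-I_t/\varsigma>0$. Since $\mu_{t-1}(\lambda_t)\le f^*+\varsigma$, we have $\mu_{t-1}(z)-\xi_t\ge I_t-(A+1)\varsigma$. EI increases with the mean and with the standard deviation, so
$$EI_t(z)\ge\varsigma\,\tau(-y-A-1),\qquad EI_t(\lambda_t)\le c_1\varsigma\,\tau(3-y/c_1).$$
The second bound is strictly smaller than the first. For $y\le1$ this follows from $c_1\tau(3)<\tau(-A-2)$, and for $y\ge1$ from $3-y/c_1\le-y-A-1$. This contradicts the choice of $\lambda_t$.

For $t\in S'$ we therefore have $I_t+\hat\sigma_t\ge EI_t(\lambda_t)\ge\mu_{t-1}(z)-\xi_t$. Hence
$$f(\lambda_t)\ge f^*-(AC_1+2)\Delta,\qquad \xi_t\le f(\lambda_t)-2c_1\Delta .$$
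Divide $[f^*-(AC_1+2)\Delta,f^*]$ into a bounded number of intervals of length at most $c_1\Delta$. Fix one interval, and let $t$ be the last round of $S'$ whose value lies in it. Every earlier round $l$ with value in that interval satisfies
$$u_{t-1}(\lambda_l)\le\xi_t-f(\lambda_l)\le-c_1\Delta .$$
The rounds of $S'$ in this interval thus have total weight at most $1+\sigma^2E^2/(c_1\Delta)^2$. Multiply by $\Delta^2/v^2$ and sum over the intervals. □

The last lemma of this section needs no confidence interval.

**Lemma 9.** *Let $0<b\le\sigma$, $t^\circ<T$, $S\subset(t^\circ,T]$ and $w_l\in(0,1]$. Put*
$$X_t=\frac{b^2}{\sigma^2}\sum_{l\in S,\,l\le t}w_l,\qquad \bar D_m=\max\{D_t:t^\circ\le t<T,\ X_t\le2^m\}.$$
*Let $m\ge1$, and suppose that for all $t^\circ\le t<T$ with $X_t\le2^m$,*
$$\sum_{l\in S,\,l\le t}w_l\big(u_t(\lambda_l)^2+\hat u_l^2+\beta^2\hat\sigma_l^2\big)\le\sigma^2\Phi_m^2 .$$
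*Then $\bar D_m\le\bar D_{m-1}+Cb\,2^{-m/2}\Phi_m$.*

*Proof.* Let $2^{m-1}<X_t\le2^m$, and let $t'\le t$ be the first time with $X_{t'}>2^{m-1}$. For $l\in S$ with $l\le t'$, we have $D_{l-1}\le\bar D_{m-1}$. Lemma 7 gives
$$f^*-\max_\Lambda\mu_t\le g(\lambda_l)-u_t(\lambda_l)\le\bar D_{m-1}+C\beta\hat\sigma_l+\hat u_l-u_t(\lambda_l).$$
These rounds have total weight above $2^{m-1}\sigma^2/b^2$. Average over them and apply the Cauchy–Schwarz inequality. □

Since $X_t\le T$, only the indices $m\le\lceil\log_2T\rceil$ are needed.

## D PROOF OF LEMMA 2

Translate so that $\lambda^*=0$. The functions $k_t$ and $\sigma_t$ are defined on all of $\mathbb R^d$. Put
$$[v]_r^2=r\int_{\mathbb R^d}\frac{v(y)^2}{(r+|y|)^{2s+1}}\,dy .$$
By (C.1), $[v]_r\le[\sigma_t]_r\|v\|_t$.

**Lemma 10 (Screening).** *There is $\kappa_0\in(0,1]$, depending only on the kernel, with the following property. Let $0<2r\le r'\le1$, and suppose $[\sigma_t]_\rho\le\kappa_0$ for all $\rho\in[r,r']$. Let $\varphi$ be a finite linear combination of the $k_t(\cdot,x)$ with $|x|\le r$, and let $u$ be one of the $k_t(\cdot,y)$ with $|y|\ge r'$ or a finite linear combination of them. Then*
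$$|\langle\varphi,u\rangle_t|\le C(r/r')^d\,[\varphi]_r\|u\|_t .$$

*Proof.* The rescaling $v\mapsto\rho^{-\nu}v(\rho\,\cdot)$ turns $[\cdot]_\rho$ into $[\cdot]_1$. It preserves (3.1) if $a$ is replaced by $a\rho$ and $c_k$ is kept fixed. The estimates of Step 1 are uniform in $\rho\le1$, so we may use them at every such scale.

**Step 1: two estimates for the prior inner product.** Away from the origin, the convolution kernel of the symbol $(1+|\omega|^2)^s$ is a function bounded by $C|x|^{-d-2s}$ (E. M. Stein, 1993, Chapter VI, §4, Proposition 1). By dilation, the same bound holds for every $a$. Thus, if $v$ and $v'$ have disjoint supports, one of them compact,
$$|\langle v,v'\rangle|\le C\iint\frac{|v(x)||v'(y)|}{|x-y|^{d+2s}}\,dx\,dy.\tag{D.1}$$
By Cauchy–Schwarz, we also have $\int|v(y)|(1+|y|)^{-d-2s}dy\le C[v]_1$.

For a real smooth $\chi$ supported in $\mathbb B_3$, put $\mathcal C_\chi(v,v')=\langle\chi v,v'\rangle-\langle v,\chi v'\rangle$. Fix an integer $p>2s+d+1$. We claim that for $0<\epsilon\le1$,
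$$|\mathcal C_\chi(v,v')|\le C\|\chi\|_{C^p}\big(\epsilon\|v\|+\epsilon^{-p}[v]_1\big)\big(\|v'\|+[v']_1\big).\tag{D.2}$$

Take a smooth cutoff $\eta$ equal to one on $\mathbb B_4$ and supported in $\mathbb B_5$. Then
$$\|\eta v\|_{H^s}\le C(\|v\|+[v]_1).$$
To see this, split $v$ at frequency one. The high-frequency part has $H^s$ norm at most $C\|v\|$. The derivatives of order $\lceil s\rceil$ of the low-frequency part have $L^2$ norm at most $C\|v\|$. Together with its $L^2(\mathbb B_5)$ norm, they control its $H^{\lceil s\rceil}(\mathbb B_5)$ norm.

Split $v=\eta v+(1-\eta)v$, and split $v'$ in the same way. The two outer parts contribute zero to $\mathcal C_\chi$. By (D.1), the mixed terms are at most $C\|\chi\|_\infty[v]_1[v']_1$. For the two inner parts, $s>1/2$ and the mean value theorem give
$$\big|(a^2+|\omega|^2)^s-(a^2+|\omega'|^2)^s\big|\le C(1+|\omega-\omega'|)^{s+\frac12}(1+|\omega|)^{s-\frac12}(1+|\omega'|)^{s-\frac12}.$$
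Writing multiplication by $\chi$ as a convolution in frequency and applying Young's inequality,
$$|\mathcal C_\chi(\eta v,\eta v')|\le C\|\chi\|_{C^p}\|\eta v\|_{H^{s-1/2}}\|\eta v'\|_{H^{s-1/2}}.$$
Now (D.2) follows from $\|\cdot\|_{H^{s-1/2}}\le\epsilon\|\cdot\|_{H^s}+\epsilon^{1-2s}\|\cdot\|_{L^2}$.

**Step 2: one cutoff step.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3/4]$ and equals one on $[1,\infty)$. For $n\in\mathbb Z$, put
$$\rho_n=r(1+2^n),\qquad \psi_n(y)=\psi\Big(\frac{|y|-r}{2^nr}\Big),\qquad v_n=\psi_n\varphi,$$
$$e_n=\|v_n\|_t,\qquad m_n=r^{-d-\nu}\|\varphi\|_{L^1(\mathbb B_{\rho_n})}.$$
We have $v_{n+1}=\psi_{n+1}v_n$. The supports of $1-\psi_n$ and $\psi_{n+1}$ are at least $2^{n-1}r$ apart.

Multiplication by a function is symmetric for the data part of $\langle\cdot,\cdot\rangle_t$. Also, $\varphi$ is orthogonal in this inner product to every function that vanishes on $\mathbb B_r$. Hence
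$$e_{n+1}^2=-\mathcal C_{1-\psi_{n+1}}(v_n,v_{n+1})-\langle(1-\psi_n)\varphi,\psi_{n+1}v_{n+1}\rangle .$$
The data terms have cancelled, however many queries there are.

Suppose $\rho_n\le r'$. Apply (D.2) and (D.1) at scale $\rho_n$, and use $\|v_{n+1}\|+[v_{n+1}]_{\rho_n}\le2e_{n+1}$. With $n_-=\max(-n,0)$, this gives
$$e_{n+1}\le C2^{pn_-}\Big(\epsilon e_n+\epsilon^{-p}[v_n]_{\rho_n}+(r/\rho_n)^{d+\nu}m_n\Big).\tag{D.3}$$

**Step 3: the bound $e_0\le C[\varphi]_r$.** For $n\le0$, both $[v_n]_{\rho_n}$ and $m_n$ are at most $C[\varphi]_r$. Let $p'=p+p^2$. For $n<0$, take $\epsilon$ to be a small constant times $2^{-p|n|}$ in (D.3). Then
$$e_{n+1}\le2^{-p'-1}e_n+C2^{p'|n|}[\varphi]_r .$$
Iterate from $-l$ to $0$. For fixed $\varphi$, $t$ and $r$, we have $e_{-l}=O(2^{pl})$, so the initial term vanishes as $l\to\infty$. The remaining series is geometric.

**Step 4: decay.** For $n\ge0$, put $\tilde e_n=2^{n(d+\nu)}e_n$. While $\rho_n\le r'$, we have $[v_n]_{\rho_n}\le\kappa_0e_n$. Thus (D.3) gives
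$$\tilde e_{n+1}\le C_3(\epsilon+\epsilon^{-p}\kappa_0)\tilde e_n+C_3m_n .$$
Since $\varphi=v_n$ outside $\mathbb B_{\rho_n}$, Cauchy–Schwarz gives $m_{n+1}\le m_n+C_3\kappa_0\tilde e_n$. The constant $C_3$ does not depend on $\epsilon$ or $\kappa_0$.

Choose $\epsilon$, and then $\kappa_0$, so that $C_3(\epsilon+\epsilon^{-p}\kappa_0)\le1/2$ and $1+2C_3^2\kappa_0\le2^\nu$. Then $\max(\tilde e_n,2C_3m_n)$ grows by at most a factor $2^\nu$ per step. Together with Step 3, this gives $e_n\le C2^{-dn}[\varphi]_r$.

Take the largest $n$ with $\rho_n\le r'$. Since $v_n=\varphi$ at every point used in $u$, we have $\langle\varphi,u\rangle_t=\langle v_n,u\rangle_t$. The lemma follows. □

**Proof of Lemma 2.** If level $q\ge1$ is resolved and $h_q\le\rho\le h_0$, then
$$[\sigma_t]_\rho^2\le\kappa^2\rho\int\frac{dy}{(\rho+|y|)^{d+1}}+\rho\int_{|y|>r_*}\frac{dy}{|y|^{2s+1}}\le C\kappa^2+Ch_0 .$$
Fix $\kappa$ and $h_0\le r_*$ so that the right side is at most $\kappa_0^2$.

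Given $q$, let $r_j=2^jh_q$. Partition $\Lambda$ into the shells $U_0=\Lambda\cap\mathbb B_{r_0}$ and $U_j=\Lambda\cap(\mathbb B_{r_j}\setminus\mathbb B_{r_{j-1}})$. On $U_j$ we have $w_q\asymp2^{-3dj/2}$.

By (C.1), only levels $q\le C\mathcal L$ can be resolved by time $T$. Apply Lemma 6 to the $O(\mathcal L)$ shells of these levels and to $\Lambda$ itself. This defines an event of probability at least $1-\delta$, with $\log(2/\delta')\le C\mathcal L$. We work on this event here and in Appendix E. With $N_j=\mathcal N_t(u^{U_j})$,
$$\sum_j2^{-3dj/2}N_j^2\le CE_t^2.\tag{D.4}$$

We claim that, for $v=u^{U_j}$, each of
$$\sup_{x\in U_i}\frac{v_t(x)^2}{\sigma_t^2(x)},\qquad \sum_{l\le t,\ \lambda_l\in U_i}\frac{v_t(\lambda_l)^2}{\sigma^2},\qquad \sum_{t_q<l\le t+1,\ \lambda_l\in U_i}\frac{v_{l-1}(\lambda_l)^2}{\sigma^2+\hat\sigma_l^2}\tag{D.5}$$
is at most $C\big(2^{-d(j-i)_+}N_j\big)^2$.

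All three are at most $N_j^2$, which suffices when $2^{j-i}$ is bounded. Otherwise, take $r=r_i$ and $r'=\min(r_{j-1},h_0)$. Since $\Lambda$ is bounded, $r'\ge cr_j$ for nonempty $U_j$. So $r'\ge2r$ once $2^{j-i}$ is large. This forces $q\ge1$, and Lemma 10 applies at all times from $t_q$ onward.

For the first quantity, take $\varphi=k_t(\cdot,x)$, for which $[\varphi]_r\le\sigma_t(x)$.

For the second, use duality. Take $\varphi=\sigma^{-2}\sum_{l\le t,\,\lambda_l\in U_i}c_lk_t(\cdot,\lambda_l)$ with $\sum c_l^2=\sigma^2$. Then $[\varphi]_r\le\|\varphi\|_t\le1$.

For the third, take $\varphi=k_{l-1}(\cdot,\lambda_l)$ at time $l-1$. The variance identity in (C.1) telescopes:
$$\sum_{l>t_q}\frac{[k_{l-1}(\cdot,\lambda_l)]_r^2}{\sigma^2+\hat\sigma_l^2}\le[\sigma_{t_q}]_r^2\le1 .$$
This proves the claim.

By the triangle inequality, the quantities (D.5) for $v=u$ are at most $C\big(B+\sum_j2^{-d(j-i)_+}N_j\big)^2$. Multiply by $2^{-3di/2}$ and sum over $i$. The sequence $2^{3dn/4-dn_+}$, $n\in\mathbb Z$, is summable. Young's convolution inequality and (D.4) therefore bound the sum by $CE_t^2$. □

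## E PROOF OF THEOREM 3

### Local approximation and information

Let $\pi$ be a signed measure of total variation at most $C$, supported on a set of diameter at most $\rho$, that annihilates polynomials of degree at most $\lfloor\nu\rfloor$. Then $|\mathcal F\pi(\omega)|\le C\min(1,\rho|\omega|)^{\lfloor\nu\rfloor+1}$. Integrating the square against $|\omega|^{-2\nu-d}$ gives
$$\Big|\int v\,d\pi\Big|\le C\rho^\nu\|v\|.\tag{E.1}$$
For $\nu<2$ and $y\in\mathbb B_{r_*}\subset\Lambda$, apply this to $\pi=2\delta_0-\delta_y-\delta_{-y}$. It gives $g(y)\le g(y)+g(-y)\le CB|y|^\nu$. So interior maximizers are flat.

**Lemma 11.** *Let $v\ge\sigma$. Let $S$ be a set of $n$ rounds after time $t^\circ$, whose queries lie in a ball of radius $r$ and satisfy $\sigma_{t^\circ}(\lambda_t)\le\bar\sigma$. Then*
$$\sum_{t\in S}\min(1,\hat\sigma_t^2/v^2)\le C\log(1+n\bar\sigma^2/v^2)+C(nr^{2\nu}/v^2)^\alpha .$$

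*Proof.* Discard the observations after $t^\circ$ that are outside $S$, and raise the noise parameter of those in $S$ to $v^2$. This only increases variances. The sum is therefore at most $2\sum_j\log(1+\vartheta_j/v^2)$, where $\vartheta_1\ge\vartheta_2\ge\cdots$ are the eigenvalues of the Gram matrix of $k_{t^\circ}$ on $S$. We have $\vartheta_1\le n\bar\sigma^2$.

Cover the ball by $l^d$ cubes of side $2r/l$. On each cube, use tensor polynomial interpolation with $J=(\lfloor\nu\rfloor+1)^d$ nodes. By (E.1), every $k(\cdot,\lambda_t)$ lies within $C(r/l)^\nu$ of a common subspace of dimension at most $Jl^d$. The posterior Gram matrix is dominated by the prior one, so $\sum_{j>Jl^d}\vartheta_j\le Cn(r/l)^{2\nu}$.

It follows that $\vartheta_j\le Cnr^{2\nu}j^{-1/\alpha}$ for $j\ge2J$. The first $2J$ eigenvalues give the logarithm. For the others, use $\int_0^\infty\log(1+Xy^{-1/\alpha})\,dy=CX^\alpha$. □

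Since $\log(1+x)\le Cx^\alpha$, every set $S$ of rounds satisfies
$$\sum_{t\in S}\min(1,\hat\sigma_t^2/v^2)\le C(|S|/v^2)^\alpha.\tag{E.2}$$

Put $\Delta_q=\kappa h_{q+1}^\nu$ and $w_q(S)=\sum_{t\in S}w_q(\lambda_t)$. We apply Lemma 11 to each shell $U_j$. It contains at most $C2^{3dj/2}w_q(S)$ queries of $S$. Moreover, $\sigma_{t_q}\le Cr_j^\nu$ on $U_j$, either by Definition 2 or because $r_j\ge h_0$. The weighted sum over $j$ converges because $(3d/2+2\nu)\alpha<3d/2$. For $S\subset(t_q,T]$ we obtain
$$\sum_{t\in S}w_q(\lambda_t)\min(1,\hat\sigma_t^2/v^2)\le C\big(w_q(S)\Delta_q^2/v^2\big)^\alpha.\tag{E.3}$$
The same argument from time zero, with $\bar\sigma=1$, gives
$$G_t\le C\mathcal L+C(W_t\Delta_q^2/\sigma^2)^\alpha.\tag{E.4}$$

### Induction over scales

Round $t$ belongs to *stage* $q$ if $t_q\le t-1<t_{q+1}$. There are at most $C\mathcal L$ stages.

Let $Q\ge1$ be a constant to be fixed below. Until then, no other constant depends on it. Call stage $q$ *early* if $\Delta_q^2\ge Qb^2$. Put
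$$v_q=\max(\sigma,\Delta_q),\qquad A=C_2\max(1,\sqrt Q\varrho),$$
where $C_2\ge1$ is a large constant. We choose the constants in the hypotheses of Theorem 3 so that $\sqrt Q\varrho\le1$ for EI and $\beta\ge2A$ for UCB. For EI, this means $A=C_2$. In both cases, the constant $C'$ of Lemma 8 is independent of $Q$.

**Lemma 12.** *If $Q$ is large enough, every early stage $q$ has $w_q$-weight at most $Qv_q^2/\Delta_q^2$. Each of its rounds $t$ has a witness as in Lemma 8 with $\Delta=\Delta_q$, and satisfies $D_{t-1}\le CA\Delta_q$.*

*Proof.* We use induction on $t$. Let $t$ lie in an early stage $q$, and assume the weight bound for the rounds before $t$ in every stage. Since $w_q\le w_{q'}$ for $q'\le q$,
$$W_{t-1}\le Q\sum_{q'\le q}\big(1+\sigma^2/\Delta_{q'}^2\big)\le CQ\big(\mathcal L+\sigma^2/\Delta_q^2\big).\tag{E.5}$$
Then $G_{t-1}\le CQ\mathcal L$. This follows from $G_{t-1}\le W_{t-1}$ if $\Delta_q\ge\sigma$, and from (E.4) otherwise. Consequently
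$$E_{t-1}^2\le1+CQ(\varrho^2+b^2/\Delta_q^2)\le C(1+Q\varrho^2).$$

Let $S$ be the set of rounds $l\le t$ of stage $q$. For $l\in S$, level $q+1$ is unresolved at time $l-1$. So some $z\in\mathbb B_{r_*}$ has
$$\sigma_{l-1}(z)>\kappa\max(h_{q+1},|z|)^\nu .$$
Thus $\sigma_{l-1}(z)\ge\Delta_q$, and flatness gives $g(z)\le B_*\sigma_{l-1}(z)/\kappa$.

If $q\ge1$, level $q$ is resolved. This forces $|z|<h_q$, so $w_q(z)=1$ and $\sigma_{l-1}(z)\le2^\nu\Delta_q$. If $q=0$, then $w_0(z)\ge c$ and $\sigma_{l-1}(z)\le1\le C\Delta_0$.

For large $C_2$, Lemma 2 now shows that $z$ is a witness, and that the other hypotheses of Lemma 8 hold with $w_l=w_q(\lambda_l)$ and $E=A$. By Lemma 8 and (E.3), the number $x=w_q(S)\Delta_q^2/v_q^2$ satisfies
$$x\le C'(2+Cx^\alpha).$$
Since $\alpha<1$, $x$ is bounded independently of $Q$. This closes the induction for large $Q$.

Finally, Lemma 2 at $\lambda^*$ gives $D_{t-1}\le A\sigma_{t-1}(\lambda^*)\le CA\Delta_q$. □

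### The exceptional rounds

The early stages with $\Delta_q>\sigma$ occupy an initial segment of $t'$ rounds. On this segment, Lemma 6 gives $\mathcal N_t(u)^2\le C(1+\varrho^2+\varrho^2t'/\mathcal L)$.

Let $n_q$ be the length of such a stage. Apply Lemma 8 with unit weights, together with (E.2) and $\varrho^2/A^2\le1/Q$:
$$n_q\le C\Big(1+\frac{t'}{Q\mathcal L}+(n_q/\Delta_q^2)^\alpha\Big).$$
Since $2\alpha/(1-\alpha)=d/\nu$, Young's inequality gives $n_q\le C\Delta_q^{-d/\nu}+Ct'/(Q\mathcal L)$. Summing over these stages gives $t'\le C\sigma^{-d/\nu}+Ct'/Q$. We now fix $Q$ large enough to absorb the last term.

By (E.2), the number $n$ of rounds with $\hat\sigma_t>\sigma$ satisfies $n\le C(n/\sigma^2)^\alpha$, so $n\le C\sigma^{-d/\nu}$. Let $\mathcal X$ consist of these rounds and the initial segment.

### Upper Bounding Terms 2 and 3

The theorem is trivial if $\sigma^2>T$. Otherwise put
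$$\gamma=(T/\sigma^2)^\alpha\ge1,\qquad V^2=\beta^2\sigma^2\gamma+b^2T .$$
Both $A$ and $1+\varrho$ are at most $C\beta$. Lemma 6 and (E.2) give $\sigma^2\mathcal N_{T-1}(u)^2\le CV^2$. Outside $\mathcal X$ we have $\hat\sigma_t\le\sigma$, so Cauchy–Schwarz gives
$$\sum_{t\notin\mathcal X}(\beta\hat\sigma_t+|\hat u_t|)\le CV\sqrt T.\tag{E.6}$$

### Upper Bounding Term 1 in the early stages

For an early stage with $\Delta_q\le\sigma$ and length $n_q$, Lemma 8 with unit weights and (E.2) give $n_qA^2\Delta_q^2\le CV^2$. By Lemma 12, the deficits in these stages sum to at most
$$C\sum_q\min\Big(TA\Delta_q,\frac{V^2}{A\Delta_q}\Big)\le CV\sqrt T,\tag{E.7}$$
because $\Delta_q$ is a geometric sequence.

### Upper Bounding Term 1 after the early stages

If $b=0$, every stage is early. Otherwise, let $q$ be the first level with $\Delta_q^2<Qb^2$. If $q=0$, then $g\le2B\le Cb$ and the theorem is trivial. We may therefore assume that $q\ge1$, so that $\Delta_q\asymp b$, and that $t_q<T$.

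Use Lemma 9 with $t^\circ=t_q$, weights $w_q(\lambda_l)$, and $S=\{l>t_q:\hat\sigma_l\le\sigma\}$. By (E.3) and $b\le\sigma$, the other rounds after $t_q$ have total weight at most $C$. The rounds up to $t_q$ obey the bound (E.5). Together with (E.4), this gives
$$W_t\le C\big(\mathcal L+(1+X_t)\sigma^2/b^2\big),\qquad G_t\le C(\mathcal L+X_t^\alpha).$$
Hence $E_t^2\le C\big(X_t+\beta^2(1+X_t^\alpha)\big)$.

Since $\sigma_t(\lambda^*)\le Cb$, Lemma 2 gives $\bar D_0\le C\beta b$. Lemma 2 and (E.3) also verify the hypothesis of Lemma 9 with $\Phi_m^2=C(2^m+\beta^22^{\alpha m})$. Therefore
$$\bar D_m\le\bar D_{m-1}+Cb\big(1+\beta2^{-(1-\alpha)m/2}\big).$$
Summing over $m\le\lceil\log_2T\rceil$ gives $D_t\le Cb(\beta+\log T)$ for all $t\ge t_q$.

Combine this with (E.6), (E.7) and Lemma 7. Since $V\sqrt T\le\beta T(\sigma^2/T)^{\nu/(2\nu+d)}+bT$, Theorem 3 follows. □

## F PROOF OF THEOREM 4

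**Part (a).** Put $n_0=\lceil\sigma^2/b^2\rceil$ and $\Gamma_t=1+\sum_{l\le t}\hat\sigma_l^2$. The chain rule for the log-determinant gives $\Gamma_t\le C\gamma_t$ for $t\ge1$.

By Lemma 6, $\mathcal N_t(u)^2\le C(1+tb^2)$. For $t\le2n_0$, this is at most a constant $A^2$, so $\mu_t(\lambda^*)\ge f^*-A\sigma_t(\lambda^*)$. For UCB we require $\beta\ge2A$.

Let $1\le t\le\min(n_0,T)$. Apply Lemma 8 with unit weights and witness $\lambda^*$. At most $C\Gamma_t/\Delta^2$ rounds $l\le t$ have $\sigma_{l-1}(\lambda^*)\in[\Delta,2\Delta)$. Summing over $\Delta=2^j\sigma_t(\lambda^*)$, $j\ge0$, gives
$$D_t\le A\sigma_t(\lambda^*)\le C\sqrt{\Gamma_t/t}.\tag{F.1}$$
Also $D_0\le B$.

If $n_0<T$, use Lemma 9 with $t^\circ=n_0$, all later rounds, and unit weights. Let $t(m)$ be the last $t<T$ with $X_t\le2^m$, so that $t(m)\le2^{m+1}n_0$. Then $\bar D_0\le A\sigma_{n_0}(\lambda^*)\le Cb\sqrt{\Gamma_{n_0}}$, and we may take $\Phi_m^2=C(2^m+\beta^2\Gamma_{t(m)})$. Thus
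$$\max_{n_0\le t<T}D_t\le Cb\Big(\log T+\beta\sum_{m\ge0}2^{-m/2}\sqrt{\Gamma_{t(m)}}\Big).\tag{F.2}$$
The series is at most $C\sqrt{\gamma_T}$. If $\gamma_t\le C_0t^{\alpha'}$, it is also at most $Cb^{-\alpha'}$.

The deficits in (F.1), together with Terms 2 and 3, sum to at most
$$C\beta\sqrt{T\Gamma_T}+CbT.\tag{F.3}$$
Lemma 7 now proves (a).

**Part (b).** Let $P$ denote any quantity bounded by $C(\beta\mathcal L)^C$, and put $H_t=\sum_{l\le t}g(\lambda_l)^2$.

Split $\Lambda$ into its intersection with the ball of radius $T^{-1/(2\nu)}$ and $O(\mathcal L)$ dyadic shells. By steepness, a piece of outer radius $r$ that contains $n$ of the first $t$ queries has $nr^{2\nu}\le C(1+H_t)$. Lemma 11 gives
$$\Gamma_t\le P(1+H_t)^\alpha.\tag{F.4}$$

For $t\le n_0$, Lemma 7 and (F.1) give $H_t\le P\Gamma_t$. Since $\alpha<1$, (F.4) yields $\Gamma_t\le P$ and $H_t\le P$.

If $n_0<T$, put $Y=1+b^{-1}\max_{n_0\le t<T}D_t$. Lemma 7 gives
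$$H_{t(m)}\le P+C\big(2^mY^2+\beta^2\Gamma_{t(m)}\big).$$
By (F.4) and Young's inequality, $\Gamma_{t(m)}\le P(2^mY^2)^\alpha$. Substituting into (F.2) gives $Y\le PY^\alpha$, so $Y\le P$.

In both cases $\Gamma_T\le P(1+Tb^2)$, and $D_t\le Pb$ for $n_0\le t<T$. The claim follows from (F.3). □

## G PROOF OF THEOREM 5

**Upper bounds.** On the event of Theorem 1, take $R=0$ and $b=b_N$. Then $R_T\le\sum_tg(\lambda_t)+Tb_N$.

For (a), if $N\ge C\mathcal L^2$, then $\varrho\le c$, and Theorem 3 or Theorem 4(b) applies. For smaller $N$, the bound $R_T\le MT$ suffices.

For (b), the choice of $N$ gives $b_N\le c\epsilon/\sqrt{\mathcal L}$, and the choice of $T$ gives $|\mathcal X|\le T/2$. By Theorem 3, some query has gap at most $C\epsilon\sqrt{\mathcal L}$. Selecting by validation loss and adding the inner excess risk costs at most $3b_N$ more.

**Lower bound in (a).** Take $\Theta=[-1,1]$, $z\in\{-1,1\}$ and $\ell=(1+\theta z)/2$. Let $\mathbb Ez=\pm e$, where $e=1/(4\sqrt N)$. The objective $f$ is constant on $\Lambda$, so its norm is bounded and the center of the cube is a flat maximizer.

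The output of SGD does not depend on $\lambda_t$. The two laws of its training sample have KL divergence at most $3Ne^2$, so their total variation distance is at most $1/2$. Averaged over the two signs, the expected excess risk is
$$\frac e2+\frac e4\big(\mathbb E_+\theta_t-\mathbb E_-\theta_t\big)\ge\frac e4 .$$
For one of the signs, therefore, $\mathbb ER_T\ge T/(16\sqrt N)$.

**Lower bound in (b).** We adapt the bump construction of Scarlett et al. (2017). Place $J\asymp\epsilon^{-d/\nu}$ disjoint cubes of side $\epsilon^{1/\nu}$ in $[1/4,3/4]^d$. Let $\chi_j$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in cube $j$ and equal to one on its middle half. For independent signs $z_j$, put
$$\ell(\lambda,\theta,z)=\frac12-\frac12\sum_jz_j\chi_j(\lambda).$$
Under $\mathbb P_0$, all signs are fair. Under $\mathbb P_j$, the sign $z_j$ has mean $4\epsilon$, so $f=-\frac12+2\epsilon\chi_j$. By scaling, $f$ has bounded norm and the center of cube $j$ is a flat maximizer. Every $\epsilon$-optimal point lies in that cube.

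An evaluation reveals at most one sign of one sample. If $n_j$ counts the evaluations in cube $j$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\epsilon^2\mathbb E_0n_j$ for the transcripts. By the inequalities of Pinsker and Jensen, a method with $n$ evaluations has average success probability at most
$$\frac1J+\sqrt{\frac{C\epsilon^2n}{J}} .$$
Success probability $2/3$ therefore requires $n\ge c\epsilon^{-2-d/\nu}$. □
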